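# On Trends in Conditionally Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether a strongly mixing sequence can have a trend or a seasonal cycle when its conditional distribution given the last $m$ observations does not change with time. We prove that it can do so only in degenerate ways. Either the time is a function of the last $m$ observations, or their distribution converges in total variation to a single limit or to a cycle of mutually singular limits. No Markov property, irreducibility, tightness or invariant measure is assumed. Mixing at the rate $k^{-\gamma}$ forces convergence at the rate $n^{-\gamma/2}$, exponential mixing forces the rate $\exp(-cn^{1/3})$, and both rates are optimal. As an application we remove the domination assumption from the consistency theorem for the empirical conditional distribution function. Finally, if one conditions on an arbitrary set of lags, trends are excluded precisely when the lags are of the form $s,2s,\ldots,ms$.

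*2020 Mathematics Subject Classification:* 60G10, 60J05, 62G08, 62M10.
*Keywords and Phrases:* Conditional stationarity, strong mixing, total variation, nonparametric prediction, subset autoregression.

## 1 Introduction

Consider a real-valued time series $X=\{X_i:i\in\mathbb N\}$, fix $m\ge1$, and put
$$U_i=(X_i,\ldots,X_{i-m+1}),\qquad V_i=X_{i+1},\qquad i\ge m.$$
Following Caires and Ferreira (2003), we call $X$ *conditionally stationary* (of order $m$) if one probability kernel $F(\cdot|u)$ gives the conditional distribution of $V_i$ given $U_i=u$ for every $i$. It then makes sense to forecast with
$$F_n(v|u)=\frac{\sum_{i=m}^{n-1}1_{[V_i\le v,\,U_i\in S(u,h_n)]}}{\sum_{i=m}^{n-1}1_{[U_i\in S(u,h_n)]}},\tag{1.1}$$
where $S(u,h)$ is the open cube with centre $u$ and side $h$.

Building on Collomb (1984) and Györfi et al. (1989), Caires and Ferreira proved the consistency of (1.1) under a strong mixing condition and the following domination assumption on the distributions $\mu_i$ of the $U_i$.

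**A1** For some measure $\mu$, every point of $\mathbb R^m$ has a neighbourhood on which $C_1\mu\le\mu_i\le C_2\mu$ for all $i$, with positive constants depending on the neighbourhood.

The appeal of these results is that they do not assume stationarity. Caires and Ferreira note, however, that natural examples which are neither stationary nor Markov are hard to find. This prompts our question. *Can a strongly mixing, conditionally stationary sequence show a trend, a slow drift or a seasonal cycle in the distribution of its observations?*

There are two cheap ways in which it can. Any sequence with $X_i\in[i,i+1)$ is conditionally stationary, because the kernel can read the time off its argument. We say that $X$ *has a clock* if $\tau(U_i)=i$ a.s. for some Borel function $\tau$ and all $i$, or equivalently if the $\mu_i$ are pairwise mutually singular. For such sequences conditional stationarity is an empty assumption. Similarly, a cycle of length $d$ is possible when $U_i$ determines $i$ modulo $d$.

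In Section 2 we prove that there are no other ways. Theorem 2.1 says that, in the absence of a clock, the $\mu_i$ converge in total variation to a cycle of $d\ge1$ mutually singular distributions. Theorem 2.2 shows that the mixing rate alone determines a rate for this convergence. In Section 3 we use the rate to dispense with **A1**: the dominating measure that Collomb's approach postulates is produced by the other assumptions.

Section 4 treats the wider definition, also due to Caires and Ferreira, in which one conditions on any finite set of lags. It behaves quite differently. Unless the lags are $s,2s,\ldots,ms$, it admits Gaussian noise plus a seasonal mean, and also binary sequences whose mean follows an arbitrary small trend. Section 5 gives an example showing that our rates are optimal.

Let us relate this to earlier work. Conditional stationarity gives $\mu_{i+1}=\mu_iK$ for a Markov kernel $K$, so for finitely many states the convergence is classical. In general, the zero–two laws of Ornstein and Sucheston (1970) and Derriennic (1976) compare $\mu_i$ with $\mu_{i+d}$ but provide no limit. Theorems of Doob's type (Kulik and Scheutzow (2015), Forré (2026)) start from an invariant distribution and from hypotheses on the powers of $K$. We have neither, since our mixing hypothesis concerns $X$, whose $k$-step conditional distributions need not be given by $K^k$.

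Our main step is to transfer mixing from $X$ to the chain with kernel $K$. For stationary sequences the qualitative form of this step is close to a theorem of Rosenblatt (1972); see Section 3.1 of Bradley (2005). The transfer costs a square root in time. The same loss is known for 'lifts' of a Markov chain with a given invariant distribution (Chen et al. (1999), Diaconis et al. (2000), Apers et al. (2017), Eberle and Lörler (2024)). Those results concern mixing or relaxation times, which may be infinite here. We know of no earlier statement of Theorem 2.1, even for Markov chains.

## 2 Convergence of the Marginal Distributions

In this section and the next, $X$ is conditionally stationary of order $m$ and *strongly mixing*. The latter means that
$$\alpha(k):=\sup_n\ \sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,i\le n),\ B\in\sigma(X_i,i\ge n+k)\big\}$$
tends to zero. Put $\alpha(k)=1/4$ for $k\le0$ and $a(k)=\alpha(k-m+1)$. For Borel functions $f,g$ with values in $[0,1]$, integration over level sets gives
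$$|\mathrm{Cov}(f(U_i),g(U_{i+k}))|\le a(k).\tag{2.1}$$

Let $K(u,\cdot)$ be the distribution of $(V,u_1,\ldots,u_{m-1})$ when $V$ has distribution $F(\cdot|u)$. Then $P(U_{i+1}\in\cdot\,|U_i)=K(U_i,\cdot)$ and $\mu_{i+1}=\mu_iK$. Define
$$\tilde\alpha(N)=\sup\left|\int f\,K^Ng\,d\mu_i-\int f\,d\mu_i\int g\,d\mu_{i+N}\right|,$$
the supremum being over $i\ge m$ and $f,g$ as above. These numbers are non-increasing. They are the mixing coefficients of the Markov chain with kernel $K$ started from $\mu_m$.

To estimate them, call $Y_0,\ldots,Y_N$ a *relay* if, for some $i$ and one fixed choice of sign, $Y_0$ is a function of $U_i$ with values in $[0,1]$ and
$$Y_{j+1}=E[Y_j\,|\,U_{i\pm(j+1)}],\qquad 0\le j<N.$$
Let $b(N)\le1/4$ be the supremum of $\mathrm{Var}\,Y_N$ over all relays. The next lemma plays the part of a weak Poincaré inequality in the sense of Röckner and Wang (2001).

**Lemma 2.1.** *The sequence $b$ is non-increasing, $\tilde\alpha(2N)\le b(N)$, and for all integers $k\ge1$ and $N,r\ge0$,*
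$$b(N+rk)\le a(k)+e^{-2r/k}\,b(N).\tag{2.2}$$
*In particular $\tilde\alpha(N)\to0$.*

*Proof.* The members of a relay have the same mean, and their variances $v_j$ satisfy
$$E(Y_j-Y_{j+1})^2=v_j-v_{j+1}.$$
Hence $b$ is non-increasing. By (2.1) and the Cauchy–Schwarz inequality,
$$v_j+v_{j+k}-2a(k)\le E(Y_j-Y_{j+k})^2\le k\,(v_j-v_{j+k}).$$
This can be rewritten as
$$v_{j+k}-a(k)\le\frac{k-1}{k+1}\,\big(v_j-a(k)\big).$$
Iterating and using $(k-1)/(k+1)\le e^{-2/k}$, we obtain (2.2). It follows that $\lim b(N)\le a(k)$ for every $k$, so $b(N)\to0$.

Now run one relay forwards from $f(U_i)$ and another backwards from $g(U_{i+2N})$. After $N$ steps the first equals $f_N(U_{i+N})$, where $f_N\,\mu_{i+N}=(f\mu_i)K^N$, and the second equals $K^Ng(U_{i+N})$. The covariance of these two variables is
$$\int fK^{2N}g\,d\mu_i-\int f\,d\mu_i\int g\,d\mu_{i+2N},$$
and each has variance at most $b(N)$. □

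Thus a kernel and an initial distribution belong to some strongly mixing, conditionally stationary sequence if and only if their Markov chain is strongly mixing.

Write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ and $D(i,j)=\|\mu_i-\mu_j\|$. Then $D(i+1,j+1)\le D(i,j)$, and $D(i,j)=1$ exactly when $\mu_i$ and $\mu_j$ are mutually singular.

**Lemma 2.2.** *For all $i,j\ge m$ and $N\ge0$,*
$$\big(1-D(i,j)\big)\,D(i+N,j+N)\le2\tilde\alpha(N).\tag{2.3}$$

*Proof.* The measure $\kappa=\mu_i\wedge\mu_j$ has mass $1-D(i,j)$. Taking $f=d\kappa/d\mu_i$ and $g=1_B$ in the definition of $\tilde\alpha$, we get
$$\big|\kappa K^N(B)-(1-D(i,j))\,\mu_{i+N}(B)\big|\le\tilde\alpha(N).$$
The choice $f=d\kappa/d\mu_j$ gives the same bound with $\mu_{j+N}$ in place of $\mu_{i+N}$. Now use the triangle inequality. □

**Theorem 2.1.** *Exactly one of the following holds.*

(i) *$X$ has a clock.*

(ii) *There are $d\ge1$ and mutually singular probability measures $\nu_0,\ldots,\nu_{d-1}$ such that, with indices taken modulo $d$, $\nu_nK=\nu_{n+1}$ and*
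$$\Delta_n:=\|\mu_n-\nu_n\|\to0.$$

*In case* (ii) *there is an $n_0$ such that*
$$\Delta_n\le3\tilde\alpha(n-n_0),\qquad n\ge n_0.\tag{2.4}$$
*If $\mu_i$ and $\mu_{i+1}$ are not mutually singular for some $i$, as is the case under* **A1**, *then* (ii) *holds with $d=1$.*

*Proof.* In case (ii) we have $D(n,n+d)\to0$, which excludes (i).

Suppose $X$ has no clock, and let $d$ be the least positive integer such that $D(i,i+d)<1$ for some $i$. The two lemmas give $D(n,n+d)\to0$. It remains to show that these small steps cannot accumulate into a drift.

Choose a positive multiple $N$ of $d$ with $\tilde\alpha(N)\le1/32$, and then $n_0$ with $D(n_0,n_0+d)\le1/(16N)$. For $i\ge n_0$, both $D(i,i+d)$ and $D(i,i+N)$ are then at most $1/16$. We claim that
$$D(n_0,n_0+ld)\le1/4\quad\text{for all }l\ge0.\tag{2.5}$$
This is trivial for $l=0$. Suppose it holds for $l-1$, and put $j=n_0+ld$. Then $D(n_0,j)\le1/2$, so (2.3) gives $D(n_0+N,j+N)\le1/8$. Consequently
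$$D(n_0,j)\le D(n_0,n_0+N)+D(n_0+N,j+N)+D(j+N,j)\le\tfrac1{16}+\tfrac18+\tfrac1{16}=\tfrac14,$$
which proves the claim.

From (2.5) and (2.3) we obtain
$$D(n,n+ld)\le3\tilde\alpha(n-n_0)\quad\text{for all }n\ge n_0\text{ and }l\ge0.$$
Hence $\{\mu_{n+ld}\}_{l\ge0}$ is a Cauchy sequence in total variation. Its limit $\nu_n$ depends only on $n$ modulo $d$, and it satisfies (2.4) and $\nu_nK=\nu_{n+1}$. If $0<e<d$, then $D(n,n+e)=1$ for all $n$ by the choice of $d$, and so $\|\nu_n-\nu_{n+e}\|=1$. □

The distribution of $(U_n,V_n)$ is $\mu_n\otimes F$, whose distance from $\nu_n\otimes F$ is also $\Delta_n$. If $X$ is Markov of order $m$, then $\tilde\alpha\le a$ and $\Delta_n$ decreases as fast as the mixing coefficients. Without the Markov property the rates are as follows.

**Theorem 2.2.** *Suppose $X$ has no clock.*

(i) *Let $\rho$ be a positive non-increasing function on $[0,\infty)$ with $\rho(2x)\ge c_0\rho(x)$ for some $c_0>0$ and all $x$. If $\alpha(k)=O(\rho(k))$, then $\Delta_n=O(\rho(\sqrt n))$.*

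(ii) *If $\alpha(k)=O(\exp(-ck^\theta))$ with $c,\theta>0$, then $\Delta_n=O(\exp(-c'n^{\theta/(\theta+2)}))$ for some $c'>0$.*

(iii) *If $m=1$ and $\alpha(k)=0$ for $k>\ell$, where $\ell\ge1$, then $\Delta_n=O(\cos^n(\pi/(\ell+2)))$.*

*Proof.* By (2.4) and Lemma 2.1 we have $\Delta_n\le3b(\lfloor(n-n_0)/2\rfloor)$, so it suffices to bound $b$.

(i) Fix $\delta>0$ with $\exp(-\delta^{-2})\le c_0/2$. For large $N$, take $k=\lceil\delta\sqrt N\rceil$ and $r=\lfloor N/k\rfloor$ in (2.2). Then $2r/k\ge\delta^{-2}$, $N+rk\le4N$ and $a(k)\le C\rho(2\sqrt N)$, where $C$ does not depend on $N$. Therefore
$$\frac{b(4N)}{\rho(\sqrt{4N})}\le C+\frac12\,\frac{b(N)}{\rho(\sqrt N)}.$$
So $b(N)/\rho(\sqrt N)$ is bounded along the powers of $4$. By monotonicity and the condition on $\rho$, it is bounded for all $N$.

(ii) By (2.2), $b(N)\le a(k)+\exp(-2\lfloor N/k\rfloor/k)$. Take $k=\lceil N^{1/(\theta+2)}\rceil$.

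(iii) Put $\lambda=\cos(\pi/(\ell+2))$. An inequality of Fejér (1916) states that $|t_1|\le\lambda t_0$ for every non-negative trigonometric polynomial $\sum_{|k|\le\ell}t_ke^{\mathrm ikx}$. Take a relay with $v_N>0$, and let $Z_j$ be $Y_j$ standardized. The function $E|\sum_{j=0}^NZ_je^{\mathrm ijx}|^2$ is such a polynomial, with
$$t_0=N+1,\qquad t_1=\sum_{j<N}EZ_jZ_{j+1}=\sum_{j<N}(v_{j+1}/v_j)^{1/2}.$$
The inequality of the arithmetic and geometric means gives $(v_N/v_0)^{1/2}\le(t_1/N)^N\le e\lambda^N$. Hence $b(N)=O(\lambda^{2N})$. □

Parts (i) and (ii) are shown to be optimal in Section 5. For part (iii), let the $\xi_n$ be independent standard normal variables and put
$$Y_n=\sum_{j=0}^\ell\sin\Big(\frac{\pi(j+1)}{\ell+2}\Big)\,\xi_{n-j}.$$
This sequence is $\ell$-dependent and has lag-one correlation $\lambda$. If $X_n=Y_n+\lambda^n$, then $X_{n+1}-\lambda X_n$ is independent of $X_n$ and has a fixed distribution. So $X$ is conditionally stationary, and $\Delta_n$ is of exact order $\lambda^n$.

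**Remarks**

(i) Strong mixing cannot be weakened to triviality of the tail $\sigma$-field, as a Gaussian random walk shows.

(ii) Theorem 2.1 concerns blocks of $m+1$ observations, which are all that (1.1) uses. The distributions of longer blocks need not converge; see the first example of Caires and Ferreira (2003).

(iii) The argument also limits how *nearly* conditionally stationary a seasonal series, such as one of wave heights, can be. Lemma 2.1 holds for any strongly mixing sequence if $K^N$ is replaced by the product $K_i\cdots K_{i+N-1}$ of the true one-step kernels. Suppose that $\int\|K_i(u,\cdot)-K(u,\cdot)\|\,\mu_i(du)\le\eta$ for some $K$ and all $i$. Replacing the factors by $K$ one at a time, starting from the last, changes the image of a measure $\kappa\le\mu_i$ by at most $N\eta$. Thus (2.3) holds with $2N\eta$ added on the right. If the $\mu_i$ are periodic with amplitude $A=\max D(i,j)$, then, whatever the period,
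$$A(1-A)\le2\tilde\alpha(N)+2N\eta\quad\text{for every }N.$$

## 3 Consistency

We keep the mixing assumption of Caires and Ferreira (2003):

**A0** For some integers $q_n\in[1,(n-m)/2]$ and some $\delta>0$,
$$q_n^{3/2}\,\alpha(\lfloor n/2q_n\rfloor)=O\big(n^{-1}(\log n)^{-1/2}(\log\log n)^{-1-\delta}\big).$$

Two known results will be needed. The first is Theorem 1.3 of Bosq (1998), with its block variances bounded by Minkowski's inequality. For the second see Chapter 10 of Wheeden and Zygmund (1977).

**Lemma 3.1.** *Let $Y_1,Y_2,\ldots$ be centred variables with $|Y_i|\le1$, $EY_i^2\le s^2$ and strong mixing coefficients $\beta(k)$. For $\varepsilon>0$ and integers $q\in[1,n/2]$,*
$$P\Big(\Big|\sum_{i=1}^nY_i\Big|>n\varepsilon\Big)\le4\exp\Big(-\frac{q\varepsilon^2}{16s^2+4\varepsilon}\Big)+22\Big(1+\frac4\varepsilon\Big)^{1/2}q\,\beta(\lfloor n/2q\rfloor).$$

**Lemma 3.2.** *Let $\kappa$ and $\nu$ be locally finite Borel measures on $\mathbb R^m$. For $\nu$-a.a. $u$, the ratio $\kappa(S(u,h))/\nu(S(u,h))$ converges as $h\downarrow0$ to the density at $u$ of the part of $\kappa$ that is absolutely continuous with respect to $\nu$.*

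**Theorem 3.1.** *Suppose* (i) **A0** *holds,* (ii) *$X$ has no clock,* (iii) *$h_n\to0$ and $q_nh_n^m/\log n\to\infty$. Put $\nu=(\nu_0+\cdots+\nu_{d-1})/d$. Then for every bounded Borel function $g$ and $\nu$-a.a. $u$,*
$$\int g(v)\,dF_n(v|u)\to G(u):=\int g(v)\,dF(v|u)$$
*with probability 1.*

*Proof.* We may assume $0\le g\le1$. Write $S_n=S(u,h_n)$ and $p_n=\nu(S_n)$. Lemma 3.2, applied to Lebesgue measure, shows that $h_n^m=O(p_n)$ for $\nu$-a.a. $u$. For such $u$ we have $q_np_n/\log n\to\infty$, and in particular $np_n\to\infty$. It is enough to prove that for $\nu$-a.a. $u$
$$\frac1{np_n}\sum_{i=m}^{n-1}g(V_i)1_{[U_i\in S_n]}\to G(u)\quad\text{a.s.},\tag{3.1}$$
because the case $g=1$ takes care of the denominator of (1.1).

**(a)** *A coupling.* Assumption **A0** implies $\alpha(n)=O(1/n)$. By Theorem 2.2, $\Delta_n=O(n^{-1/2})$, and so $\sum_i\Delta_i/i<\infty$.

Let $\xi_i$ be independent uniform variables, independent of $X$. By maximal coupling there is a function $(U_i',V_i')$ of $(U_i,V_i,\xi_i)$ which has distribution $\nu_i\otimes F$ and differs from $(U_i,V_i)$ only on an event $E_i$ of probability $\Delta_i$. Conditioning on $X$ shows that the new pairs have mixing coefficients at most $\alpha(k-m)$.

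**(b)** *The coupled sums.* Let $T_n$ be the sum in (3.1) formed with the new pairs. Since $\nu_i$ is periodic, $ET_n=n\int_{S_n}G\,d\nu+O(1)$. By Lemma 3.2, $ET_n/(np_n)\to G(u)$ for $\nu$-a.a. $u$.

The deviations are treated as in Caires and Ferreira (2003). Each of the $n-m$ summands has variance at most $dp_n$. Take $q=\lfloor q_n/(2m+2)\rfloor$, so that $\lfloor(n-m)/2q\rfloor-m\ge\lfloor n/2q_n\rfloor$ for large $n$. Lemma 3.1 gives
$$P\big(|T_n-ET_n|>(n-m)\varepsilon p_n\big)\le4e^{-cq_np_n}+Cp_n^{-1/2}q_n\,\alpha(\lfloor n/2q_n\rfloor),$$
with $c,C>0$ independent of $n$. The first term is summable. So is the second, by **A0** and because eventually $p_n^{-1}\le q_n/\log n$. Hence $T_n/(np_n)\to G(u)$ a.s.

**(c)** *The coupling error.* The sum in (3.1) differs from $T_n$ by at most
$$H_n=\sum_{i=m}^{n-1}1_{E_i}\big(1_{[U_i\in S_n]}+1_{[U_i'\in S_n]}\big).$$
For $M\ge m$ define the a.s. finite random measure
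$$\Lambda_M=\sum_{i>M}i^{-1}1_{E_i}\,(\delta_{U_i}+\delta_{U_i'}).$$
Then $H_n\le2M+n\Lambda_M(S_n)$. Applying Lemma 3.2 to each realization of $\Lambda_M$, we find
$$E\int\limsup_n\frac{H_n}{np_n}\,\nu(du)\le E\Lambda_M(\mathbb R^m)=2\sum_{i>M}\frac{\Delta_i}i .$$
The right-hand side tends to zero as $M\to\infty$. By Fubini's theorem, $H_n/(np_n)\to0$ a.s. for $\nu$-a.a. $u$, and (3.1) follows. □

Taking for $g$ the indicators of half-lines with rational endpoints, we see that for $\nu$-a.a. $u$, with probability 1, $F_n(\cdot|u)$ converges weakly to $F(\cdot|u)$. The convergence is uniform if $F(\cdot|u)$ is continuous.[^1]

Under **A1** every $\nu$-null set is $\mu$-null, so nothing is lost by the change of measure. Hypothesis (ii) asks only that some two of the $\mu_i$ overlap. Without it, each part of the kernel may govern a single observation, and then there is nothing to average.

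[^1]: Some proviso is needed for uniformity, even under **A1**. Let $X_{n+1}$ equal $X_n$ or a fresh uniform variable, each with probability $1/2$. Then $F(\cdot|u)$ has a jump of size $1/2$ at $u$, while a.s. $F_n(\cdot|u)$ has none there.

## 4 General Sets of Lags

Let $I=\{i_1<\cdots<i_m\}$ be a set of positive integers, and put $W_n=(X_{n-i})_{i\in I}$. We say that $X$ is *conditionally stationary at the lags $I$* if one kernel gives the conditional distribution of $X_n$ given $W_n$ for all $n>i_m$. In this section **A1** refers to the distributions of the $W_n$.

A simple example shows that something changes. Let $Y$ be the stationary Gaussian autoregression $Y_n=Y_{n-1}-\frac12Y_{n-2}+\xi_n$, and put $X_n=Y_n+c(-1)^n$. Then
$$X_n=\tfrac12X_{n-2}-\tfrac12X_{n-3}+\xi_n+\xi_{n-1},$$
so this seasonal series is conditionally stationary at the lags $\{2,3\}$. Behind the example is the familiar fact that regression on a subset of lags need not give a causal autoregression (for subset models see McLeod and Zhang (2006)). We now determine all the sets of lags that allow trends.

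**Theorem 4.1.** (i) *Suppose $I=\{s,2s,\ldots,ms\}$. Let $X$ be strongly mixing and conditionally stationary at the lags $I$, and suppose no two of the $W_n$ have mutually singular distributions. Then the distribution of $(W_n,X_n)$ converges in total variation.*

*For every other set $I$ the following hold.*

(ii) *There is a stationary Gaussian moving average $Y$ of finite order such that, for every $c$, the sequence $Y_n+c(-1)^n$ is conditionally stationary at the lags $I$ and satisfies* **A1**. *For another such $Y$ and some $\lambda>1$, the sequence $Y_n+c\lambda^n$ is conditionally stationary at the lags $I$.*

(iii) *There are a number $\delta>0$ and a kernel $F$ with the following property. For every sequence $t_n\in[-\delta,\delta]$, some finitely dependent sequence with values in $\{-1,1\}$ is conditionally stationary at the lags $I$ with kernel $F$, satisfies* **A1**, *and has $EX_n=t_n$ for all $n$.*

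*Proof of* (i). The $s$ subsequences $X_j,X_{j+s},X_{j+2s},\ldots$ are strongly mixing and conditionally stationary of order $m$, with a common kernel. Theorem 2.1 applies to each of them with $d=1$. The proof of Lemma 2.2 remains valid when $\mu_i$ and $\mu_j$ come from two different subsequences, with the sum of the two coefficients $\tilde\alpha(N)$ on the right. Hence the $s$ limits coincide.

*Proof of* (ii). Note that $m\ge2$. We first find a stationary covariance for which the coefficients $\phi_i$ of the linear regression of $Y_n$ on $(Y_{n-i})_{i\in I}$ satisfy $\sum\phi_i>1$.

**(a)** *Choice of a modulus.* Put $i_0=0$ and $g_l=i_l-i_{l-1}$. The set $\{i_1,\ldots,i_l\}$ is invariant under negation modulo $i_l$ exactly when $(g_1,\ldots,g_l)$ is a palindrome. If this held for both $l=m$ and $l=m-1$, all the $g_l$ would be equal, contrary to our assumption.

If $(g_1,\ldots,g_m)$ is not a palindrome, take $N=i_m$. Otherwise take $N=i_{m-1}$; in this case $m\ge3$, $i_m=N+i_1$ and $0<i_1<N$. In either case $J=I\cap[1,N]$ contains an element $j$ such that no element of $J$ is congruent to $-j$ modulo $N$.

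**(b)** *A nearly periodic covariance.* Let $\Theta$ be uniform on $\{2\pi l/N:0\le l<N\}$, and let $S=\pm1$ satisfy $E[S|\Theta]=\eta\sin j\Theta$, where $|\eta|\le1$. Give the complex random variables the real inner product $\langle f,g\rangle=\mathrm{Re}\,Ef\bar g$. For $\varepsilon>0$ put
$$a_k=e^{\mathrm ik\Theta},\qquad b_k=\mathrm iS\,e^{\mathrm ik\Theta},\qquad y_k=e^{\mathrm ik(\Theta+\varepsilon S)}=a_k\cos k\varepsilon+b_k\sin k\varepsilon .$$
Then $\langle y_k,y_l\rangle=\gamma(k-l)$ for a real stationary covariance $\gamma$. Its regression coefficients $\phi_i$ are the coefficients of the projection of $y_0$ on the $y_i$, $i\in I$. With congruences taken modulo $N$,
$$\langle a_k,a_l\rangle=\langle b_k,b_l\rangle=1_{[k\equiv l]},\qquad\langle a_k,b_l\rangle=\tfrac\eta2\big(1_{[k-l\equiv j]}-1_{[k-l\equiv-j]}\big).$$

The span of the $y_i$, $i\in I$, is generated by the $y_i$, $i\in J$, together with $z=(y_{i_m}-y_{i_1})/(N\varepsilon)$ if $N<i_m$. As $\varepsilon\to0$ these generators tend to $a_i$, $i\in J$, and $b_{i_1}$ respectively, while $w=(y_N-y_0)/(N\varepsilon)$ tends to $b_0$.

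The Gram matrix of the limiting generators is the identity plus $O(\eta)$. Their inner products with $b_0$ all vanish, except for $\langle a_j,b_0\rangle=\eta/2$. So in the projection of $b_0$ the coefficients of the $a_i$ have sum $\eta/2+O(\eta^2)$. Fix a small $\eta<0$ for which the Gram matrix is non-singular and this sum is negative.

By continuity, for small $\varepsilon$ the $y_i$, $i\in I$, are linearly independent, and the projection of $w$ is $\sum_{i\in J}c_iy_i$ plus a multiple of $z$ (if present), with $\sum c_i<0$. Now $y_0=y_N-N\varepsilon w$, and the two coefficients in $z$ cancel. Therefore
$$\sum_{i\in I}\phi_i=1-N\varepsilon\sum_{i\in J}c_i>1.$$

**(c)** *Conclusion.* The last inequality persists for the covariance $\gamma_L(k)=(1-|k|/L)^+\gamma(k)$ if $L$ is large. For $0\le t<1$ the covariance $t\gamma_L(k)+(1-t)1_{[k=0]}$ belongs to a non-degenerate Gaussian moving average $Y$ of finite order. The sum $\sum\phi_i$ is continuous in $t\in[0,1]$ and vanishes at $t=0$. So among these moving averages there is one with $\sum\phi_i=1$ and one with $\sum\phi_i>1$.

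The residual $Y_n-\sum\phi_iY_{n-i}$ is independent of $(Y_{n-i})_{i\in I}$ and has a fixed distribution. Hence $Y_n+x_n$ is conditionally stationary at the lags $I$ whenever the constants $x_n$ satisfy $x_n=\sum\phi_ix_{n-i}$.

If $\sum\phi_i>1$, then $\sum\phi_i\lambda^{-i}=1$ for some $\lambda>1$, and we take $x_n=c\lambda^n$. If $\sum\phi_i=1$, we replace $Y_n$ by $(-1)^nY_n$, which changes $\phi_i$ to $(-1)^i\phi_i$, and take $x_n=c(-1)^n$. In the latter case $W_n$ alternates between two non-degenerate normal distributions, so **A1** holds.

*Proof of* (iii). Put $M=i_m$, $\varepsilon=2^{-5M-1}$ and $\chi_A(x)=\prod_{j\in A}x_j$. Suppose a number $c(A)\in[-\varepsilon,\varepsilon]$ is given for every non-empty $A\subset\mathbb Z$ of diameter at most $M$. We first construct a finitely dependent sequence with $E\chi_A(X)=c(A)$ for all such $A$.

Toss a fair coin at each integer. Call $t$ a marker if its coin shows heads and all other coins within distance $2M$ show tails. At each marker $t$, select uniformly one of the $2^M$ subsets of $[t,t+M]$ that contain $t$. Each set $A$ is then selected with probability $\varepsilon$, and selected sets are more than $M$ apart.

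Given the selection, draw the coordinates in each selected set $A$ with probabilities $2^{-|A|}(1+c(A)\chi_A/\varepsilon)$, and let the other coordinates be fair signs, all independently. For a set $A$ of diameter at most $M$, the conditional mean of $\chi_A(X)$ is $c(A)/\varepsilon$ if $A$ is selected and zero otherwise. This gives the required moments.

Now let $A_n=\{n-i:i\in I\}$ and $B_n=A_n\cup\{n\}$. Two different sets $B_n$ have fewer than $m$ points in common. Indeed, if $|B_n\cap B_{n+e}|\ge m$ with $e>0$, then $x-e\in B_n$ for every $x\in B_n$ except the smallest, and this forces $I=\{e,\ldots,me\}$.

Take $\delta=\varepsilon^2$, and put $t_n=0$ for $n\le0$. By the preceding paragraph, and since $m\ge2$, we may define without ambiguity
$$c(\{n\})=t_n,\qquad c(A_n)=t_n/\varepsilon,\qquad c(B_n\setminus\{j\})=\varepsilon t_j\ \ (j\in A_n),\qquad c(B_n)=\varepsilon,$$
and $c(A)=0$ for all other sets. The probability function of $(X_j)_{j\in B_n}$ is then
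$$2^{-m-1}\Big(1+\sum_{\emptyset\ne A\subset B_n}c(A)\chi_A(x)\Big)=2^{-m}\Big(1+\sum_{j\in A_n}t_jx_j+\frac{t_n}\varepsilon\chi_{A_n}(x)\Big)\cdot\frac{1+\varepsilon x_n\chi_{A_n}(x)}2,$$
as one checks by expanding the product. The last factor is the conditional probability function of $X_n$ given $W_n$, and it is the same for all $n$. The remaining factor is the probability function of $W_n$. It lies between $2^{-m-1}$ and $2^{-m+1}$, so **A1** holds. □

## 5 An Illustration with Slow Convergence

We close by showing that the square root in Theorem 2.2 cannot be avoided. As in Diaconis et al. (2000), we use a motion that crosses an interval of length $\ell$ in about $\ell$ steps, although each single step looks like that of a simple random walk. In addition, we need the sequence to be out of equilibrium while remaining exactly conditionally stationary.

**Theorem 5.1.** *Let $\rho:[0,\infty)\to(0,1]$ decrease to zero. There is a conditionally stationary sequence of order 1 which satisfies* **A1**, *has $\alpha(k)\le\rho(k)$ for all $k\ge1$, and has*
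$$\Delta_n\ge c\,\rho(8\ell)\exp(-10n/\ell^2)\quad\text{for all integers }n\ge1,\ \ell\ge3,\tag{5.1}$$
*where $c>0$ is an absolute constant.*

*Proof.* **(a)** *Construction.* For $\ell\ge3$ put $p_\ell=\rho(8\ell)-\rho(8\ell+8)$. Independently for each $t\in\mathbb Z$ and $\ell\ge3$, propose with probability $p_\ell/(10\ell)$ an excursion of type $\ell$, which reserves the interval $[t,t+2\ell]$. Accept it if its interval meets that of no other proposal of type $\ell'\ge\ell$. The accepted intervals are then disjoint.

A proposal can conflict with at most $5\ell'$ potential proposals of each type $\ell'\ge\ell$, and $\sum p_{\ell'}\le1$. So the probability $r_\ell$ that $(t,\ell)$ is proposed and accepted does not depend on $t$, and
$$p_\ell/(20\ell)\le r_\ell\le p_\ell/(10\ell).$$

An accepted excursion starts at time $t$ and follows a path chosen uniformly from $2\ell$ possibilities. These are
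$$\Gamma_h=(0,1,\ldots,h,\ldots,1,0)\quad(1\le h<\ell),\qquad\Gamma_\ell=(0,1,\ldots,\ell),$$
and their mirror images under $x\mapsto\ell-x$. It also carries a sign $\sigma=\pm1$. With $\omega=\pi/\ell$ and $\lambda=\cos\omega$, the sign has mean
$$-\lambda^{(t+h+\ell)^+}\cos h\omega$$
on the path $\Gamma_h$, and mean zero on a mirror image. These choices are made independently for different excursions.

Set $X_n=(\ell,x,\sigma)$ if at time $n$ an excursion of type $\ell$ and sign $\sigma$ is at $x\in\{1,\ldots,\ell-1\}$, and $X_n=o$ otherwise. The states are countable, so they may be labelled by integers.

**(b)** *Conditional stationarity.* Each directed edge between neighbours in $\{0,\ldots,\ell\}$ is used once by exactly $\ell$ of the $2\ell$ paths. If $\Gamma_h$ steps up from $x$ at time $n$, then $x<h\le\ell$ and $t+h=n+h-x$. If it steps down from $x$ at time $n$, then $x\le h<\ell$ and $t+h=n+x-h$. The identities
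$$\lambda^h\tan\omega\,\cos h\omega=\lambda^h\sin h\omega-\lambda^{h-1}\sin(h-1)\omega,$$
$$\lambda^{-h}\tan\omega\,\cos h\omega=\lambda^{-h-1}\sin(h+1)\omega-\lambda^{-h}\sin h\omega,$$
together with $\sin\ell\omega=0$, give by telescoping
$$-\sum_{h=x+1}^{\ell}\lambda^{h-x}\cos h\omega=-\sum_{h=x}^{\ell-1}\lambda^{x-h}\cos h\omega=\cot\omega\,\sin x\omega .$$
Hence for $n\ge1$ the probability that an excursion of type $\ell$ and sign $\sigma$ steps at time $n$ from $x$ to a given neighbour is
$$\frac{r_\ell}4\Big(1+\sigma\lambda^{n+\ell}\,\frac{\cot\omega}\ell\,\sin x\omega\Big).\tag{5.2}$$

This does not depend on the neighbour, so from $(\ell,x,\sigma)$ the two moves have conditional probability $1/2$ at all times. It also follows that $P(X_n=(\ell,x,\sigma))$ is twice (5.2). Summing over the states shows that $P(X_n=o)$ is constant. For $x=0$ and $x=\ell$ the expression (5.2) does not involve $n$, so the transition probabilities from $o$ are constant as well. Thus $X$ is conditionally stationary.

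**(c)** *The marginal distributions.* The $\mu_n$ converge to the distribution $\nu$ that gives mass $r_\ell/2$ to each state $(\ell,x,\sigma)$. Since $1/6\le\ell^{-1}\cot\omega\le1/\pi$, we have $\nu/2\le\mu_n\le3\nu/2$, and **A1** holds. Moreover,
$$\Delta_n=\sum_{\ell\ge3}\frac{r_\ell}2\,\lambda^{n+\ell}\,\frac{\cot\omega}\ell\sum_{x=1}^{\ell-1}\sin x\omega\ \ge\ c\sum_{\ell\ge3}p_\ell\exp(-10n/\ell^2),$$
because the inner sum equals $\cot(\omega/2)\ge\ell/2$ and $\lambda\ge e^{-\omega^2}$. Keeping only the terms from a given $\ell$ onwards yields (5.1).

**(d)** *Mixing.* Fix $n$ and $k$, and put $s=n+k/2$. Let $E$ be the event that $s$ lies in the interval of some proposal of type $\ell\ge k/8$. Then
$$P(E)\le\sum_{\ell\ge k/8}(2\ell+1)\frac{p_\ell}{10\ell}\le\frac{\rho(k)}3 .$$

The value $X_i$ is determined by the proposals whose intervals contain $i$, and by the proposals at least as long that meet these. If $i\le n$ and one of these proposals starts at or after $s$, then some proposed interval contains both $i$ and $s$, so $E$ occurs. If $i\ge n+k$ and one of them starts before $s$, then $[s,i]$ is covered by at most two proposed intervals, the longer of which contains $s$. That interval has length at least $k/4$, so again $E$ occurs.

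Outside $E$, therefore, $(X_i)_{i\le n}$ agrees with the sequence built only from the proposals starting before $s$. Likewise $(X_i)_{i\ge n+k}$ agrees with the sequence built from the remaining proposals. These two sequences are independent, and so $\alpha(k)\le3P(E)\le\rho(k)$. □

The choices $\ell=\lceil\sqrt n\rceil$ and $\ell=\lceil n^{1/(\theta+2)}\rceil$ in (5.1) match parts (i) and (ii) of Theorem 2.2, the latter up to the value of $c'$.

The same is true for every order $m$. Apply Theorem 5.1 to $\rho(mx)/m$ and interleave $m$ independent copies of the resulting sequence. This gives a conditionally stationary sequence of order $m$ that satisfies **A1**. Mixing coefficients are subadditive over independent components (Bradley (2005), Theorem 5.1), so its coefficients are at most $\rho(k)$. Its distance from equilibrium at time $n$ is at least that of one copy at time $\lceil n/m\rceil$.

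In particular, an exponentially mixing, conditionally stationary sequence satisfying **A1** may approach equilibrium as slowly as $\exp(-Cn^{1/3})$. By (2.4), a Markov sequence with these properties always does so exponentially fast.
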